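\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\eps}{\varepsilon_n}
\begin{document}

\title{Minimax speeds and a central limit theorem for integrals\\ of a Poisson process boundary with unknown design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson process is observed under the graph of an $\alpha$-H\"older function on $[0,1]^d$. Its intensity is an unknown $\gamma$-H\"older function of the abscissa. We study the estimation of the volume under the graph and of other smooth integrals of the boundary. The exponent available for a known intensity is preserved if and only if $\gamma\geq(d^2-2\alpha^2)/(2d+2\alpha)$. Above this threshold we give a central limit theorem and confidence intervals. Below it we determine the minimax exponent when $\alpha\leq\gamma+1$ or $\gamma=0$, which covers all planar boundaries. The exponent passes through infinitely many regimes as $\gamma$ decreases to zero.
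\end{abstract}

\section{Introduction}

Recovering a set from random points scattered inside it is a basic task in image analysis and in the measurement of productivity (\textsc{Deprins} \textit{et al}~(1984)). The standard model is the boundary fragment
\[
S=\{(x,y):x\in E,\ 0\leq y\leq f(x)\},
\]
where $x$ is an input and $f(x)$ is the largest feasible output. The distribution $\nu$ of the inputs, called the design, is rarely known. Since \textsc{Geffroy}~(1964), estimates of $f$ have been built from the highest points of the sample. Two later developments concern us.

\begin{enumerate}
\item[(a)] Averaging extreme values produces Gaussian limits, see \textsc{Girard} \& \textsc{Jacob}~(2003). \textsc{Girard} \& \textsc{Menneteau}~(2005) prove this for general linear combinations of bias corrected maxima of a Poisson process with intensity $nc\,\nu(dx)dy$ on $S$. They show that $c$ can be estimated at no cost. They also remark that estimating $\nu$ cell by cell collapses their statistic to the slower counting estimate of \textsc{Jacob} \& \textsc{Suquet}~(1995).

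\item[(b)] Integrals of $f$ can be estimated faster than $f$ itself. For an $\alpha$-H\"older boundary over $[0,1]^d$, the speed is $n^{-(\alpha+d/2)/(\alpha+d)}$ instead of $n^{-\alpha/(\alpha+d)}$. This goes back to \textsc{Korostelev} \& \textsc{Tsybakov}~(1993) and \textsc{Gayraud}~(1997), and \textsc{Reiss} \& \textsc{Selk}~(2017) obtain it with unbiased, asymptotically Gaussian estimates. Related results are due to \textsc{Baldin} \& \textsc{Reiss}~(2016), \textsc{Arias-Castro} \textit{et al}~(2019) and \textsc{Last} \& \textsc{Molchanov}~(2022). The gain comes from converting a number of points near the boundary into a volume, using an intensity which is known at least up to a constant factor.
\end{enumerate}

\noindent Both leave open how much is necessarily lost when $\nu$ is unknown. The same question is known to be difficult in regular models. The higher order estimates of \textsc{Robins} \textit{et al}~(2008) match the lower bounds of \textsc{Robins} \textit{et al}~(2009) provided the design density is smooth enough. At the other extreme, \textsc{Aronow} \& \textsc{Lopatto}~(2026) find the minimax exponent for a regression variance when this density has no smoothness.

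Here we treat integrals of a boundary, with a design density of any smoothness $\gamma\geq0$. The answer has four features.
i) There is an explicit threshold on $\gamma$ above which the exponent in (b) is preserved. If the density is only bounded above and below, it is preserved exactly when $\alpha\geq d/\sqrt2$.
ii) Above the threshold, a self-normalized central limit theorem holds.
iii) Just below the threshold, the exponent is that of a second order estimate, as the regular theory would suggest.
iv) This second regime is followed by infinitely many others. The $m$-th one is governed by clusters of $m$ design points, and for $m\geq2$ the least favourable perturbations have two distinct fine scales.

\section{The estimates}\label{secest}

Let $E=[0,1]^d$. For $\beta>0$, let $\|\cdot\|_\beta$ be the H\"older norm built on the derivatives of order less than $\beta$, and let $\|\cdot\|_0$ be the supremum norm. Fix $L>1$ and denote by $\Sigma(\beta)$ the set of measurable functions $h\geq1/L$ on $E$ with $\|h\|_\beta\leq L$. We observe a Poisson process with intensity
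\[
n\,g(x)\,\mathbf 1_S(x,y)\,dx\,dy,\qquad f\in\Sigma(\alpha),\quad g\in\Sigma(\gamma),
\]
where $\alpha>0$ and $\gamma\geq0$. Both $f$ and $g=c\,d\nu/dx$ are unknown. For a given function $w$, the target is
\[
a=\int_Ew(x)f(x)\,dx .
\]
From now on $n$ is large, and $c,C$ are positive constants which do not depend on $n$, $f$ or $g$.

A cube of level $j$ is a dyadic cube of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection on the functions which are polynomials of degree at most $\lceil\max(\alpha,\gamma)\rceil$ on each cube of level $j$, and put $D_j=\Pi_j-\Pi_{j-1}$. The projection extends to finite signed measures, and for $x$ in a cube $Q$ of level $j$,
\begin{equation}\label{local}
|\Pi_j\mu(x)|\leq C2^{dj}|\mu|(Q).
\end{equation}
Choose integers $j_0,\ell,M$ and define $\eps$ by
\[
2^{(\alpha+d)j_0}\asymp n,\qquad 2^{d\ell}\asymp n/\log^4n,\qquad M=\lceil\log^2n\rceil,\qquad\eps=2^{-\alpha j_0}.
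\]

\paragraph{Splitting the process.} The points below the height $y_0=1/(2L)$ are assigned independently and uniformly to $M$ groups. Let $\widehat g_i=M(ny_0)^{-1}\sum\delta_X$, the sum being over the points $(X,Y)$ of group $i$. These random measures are independent, with mean $g(x)dx$.

The points above $y_0$ are split in the same way into two halves. On each cube $I$ of level $j_0$, let $f_n^*$ be a polynomial of degree less than $\alpha$ with the smallest integral over $I$ among those lying above the points of the first half (and $f_n^*=0$ if there is none). This is the piecewise polynomial estimate of \textsc{Korostelev} \& \textsc{Tsybakov}~(1993); for $\alpha\leq1$ it is Geffroy's estimate. Put
\[
\underline f_n=f_n^*-b_n,\qquad b_n=C_0\eps\ \text{ if }\alpha\leq1,\qquad b_n=C_0\eps\log n\ \text{ if }\alpha>1,
\]
with $C_0=C_0(\alpha,d,L)$ large enough. From the second half, form
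\[
\widehat\mu=\frac2n\sum_{Y>\underline f_n(X)}w(X)\,\delta_X .
\]
Write $u=f-\underline f_n$ and $U=wu$, so that $a=\int w\underline f_n+\int U$. When $y_0\leq\underline f_n\leq f$, the conditional mean of $\widehat\mu$ is $gU\,dx$. For known $g$ one would estimate $\int U$ by $\int g^{-1}d\widehat\mu$, which is the device used in (b). The problem is to divide by the unknown $g$ with a very small bias.

\paragraph{The one-scale estimate.} Let $\varphi_0=0$ and, for $1\leq i\leq M$,
\[
\varphi_i=\varphi_{i-1}+\frac1{2L}\bigl(1-\Pi_\ell(\varphi_{i-1}\widehat g_i)\bigr).
\]
This is Richardson's iteration for the equation $\Pi_\ell(g\varphi)=1$, with new data at each step. Set
\[
\widehat a_n=\int w\underline f_n+\int\varphi_M\,d\widehat\mu,\qquad
\widehat\sigma_n^2=\frac2n\int w\varphi_M^2\,d\widehat\mu .
\]

\paragraph{The multiscale estimate.} Suppose $\gamma>0$ and let $R>0$. A word is a finite sequence $\bk=(k_1,\dots,k_r)$ of integers larger than $\ell$. Let $|\bk|$ be its sum and $k^*=k_{i^*}$ its first largest entry, and put
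\[
J(\bk)=\max\bigl(\ell,\lfloor(R-\gamma|\bk|)/\alpha\rfloor\bigr).
\]
A word is \emph{open} if it is empty or if
\begin{equation}\label{open}
\alpha k^*+\gamma(|\bk|-k^*)\leq R,
\end{equation}
and \emph{closed} otherwise. Let $\mathcal T$ be the tree rooted at the empty word in which an open word $\bk$ has the children $(\bk,j)$, $\ell<j\leq J(\bk)$, and a closed word has none. For $r\geq1$, we estimate $(\Pi_\ell g)^{-r}$ by the truncated binomial series
\[
H_r=(2L)^{-r}\sum_{0\leq i\leq M/2}\binom{r+i-1}{i}\prod_{l=1}^i\Bigl(1-\frac{\Pi_\ell\widehat g_{M+1-l}}{2L}\Bigr).
\]
For a word of length $r$, define
\[
T(\bk)=\begin{cases}
\displaystyle(-1)^r\int H_{r+1}\,\bigl(\Pi_{J(\bk)}\widehat\mu\bigr)\prod_{i=1}^rD_{k_i}\widehat g_i&\text{if $\bk$ is open,}\\[3mm]
\displaystyle(-1)^r\int H_r\,\bigl(D_{k^*}\widehat\mu\bigr)\prod_{i\neq i^*}D_{k_i}\widehat g_i&\text{if $\bk$ is closed.}
\end{cases}
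\]
The estimate is $\widetilde a_n=\int w\underline f_n+\sum_{\bk\in\mathcal T}T(\bk)$.

Multilinear statistics whose factors have different resolutions appear in \textsc{Kerkyacharian} \& \textsc{Picard}~(1996) and \textsc{Robins} \textit{et al}~(2008). The additional ingredient here is the stopping rule (\ref{open}). At a closed word, the points near the boundary take the place of the finest design factor, which ends the expansion without increasing its variance.

\section{Main results}

Put $s=\alpha/d$ and $t=\gamma/d$. The exponent for a known design is
\[
\rho_0=\frac{s+1/2}{s+1},\qquad\text{so that}\qquad\eps/n\asymp n^{-2\rho_0}.
\]
Let $\lambda_0=0$ and, for $m\geq1$,
\begin{equation}\label{rho}
\lambda_m=\max\Bigl(\frac m{s+mt},\ \frac{m-t/s}{s+(m-1)t}\Bigr),\qquad
\rho_m=\frac{2\rho_0+m}{2+\lambda_m},\qquad\rho=\inf_{m\geq0}\rho_m .
\end{equation}
The second entry of the maximum exceeds the first exactly when $0<t<s(m-1)/m$. The minimax risk is
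\[
\mathcal R_n=\inf_{\widehat a}\ \sup_{f\in\Sigma(\alpha),\,g\in\Sigma(\gamma)}\bigl(\E(\widehat a-a)^2\bigr)^{1/2}.
\]
We use the following assumptions.

\medskip\noindent
(H.1) $\|w\|_\alpha<\infty$ and $w$ is not identically zero.\\
(H.2) Either $\alpha\leq\gamma+1$, or $\gamma=0$, or $s+t\geq\rho_0$.\\
(H.3) $s+t>\rho_0$.

\medskip\noindent
(H.1) includes the volume of $S$. (H.2) holds for all $\alpha$ and $\gamma$ when $d=1$, since $\rho_0<1$. It holds for all $\gamma$ and $d$ when $\alpha\leq1$. The infimum in (\ref{rho}) is attained if $t>0$, because $(\lambda_m)$ is then bounded. If $t=0$, then $\rho_m=s(2\rho_0+m)/(2s+m)$ and $\rho=\min(\rho_0,s)$.

\begin{theorem}\label{main}
Assume (H.1).\\
i) For all $\alpha,\gamma,d$, we have $\mathcal R_n\geq cn^{-\rho_0}$ and $\mathcal R_n\geq n^{-\rho-o(1)}$. If $\gamma>0$, then
\[
\mathcal R_n\geq c\,n^{-\rho}(\log n)^{-2}.
\]
ii) Under (H.2),
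\[
\mathcal R_n\leq n^{-\rho}(\log n)^C .
\]
After truncation to $[-L\|w\|_0,L\|w\|_0]$, this bound is achieved by $\widehat a_n$ if $\gamma=0$ or $s+t\geq\rho_0$, and otherwise by $\widetilde a_n$ with $2^{-R}=n^{-\rho}$.
\end{theorem}

We have $\rho_m<\rho_0$ if and only if $m<\rho_0\lambda_m$. Moreover $\lambda_m\leq m/(s+t)$, with equality for $m=1$. Hence $\rho=\rho_0$ if and only if $s+t\geq\rho_0$, and the threshold is identified without any restriction on the parameters.

\begin{corollary}\label{threshold}
Under (H.1), for all $\alpha>0$, $\gamma\geq0$ and $d\geq1$,
\[
\mathcal R_n=n^{-\rho_0+o(1)}\quad\Longleftrightarrow\quad\gamma\geq\frac{d^2-2\alpha^2}{2(d+\alpha)} .
\]
\end{corollary}

\begin{theorem}\label{clt}
Under (H.1) and (H.3), uniformly in $f\in\Sigma(\alpha)$ and $g\in\Sigma(\gamma)$,
\[
\frac{\widehat a_n-a}{\widehat\sigma_n}\underset{\mathcal D}{\longrightarrow}N(0,1),\qquad
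\widehat\sigma_n=O_{\mathbb P}\bigl((b_n/n)^{1/2}\bigr).
\]
\end{theorem}

Thus $[\widehat a_n-z\widehat\sigma_n,\widehat a_n+z\widehat\sigma_n]$, with $z$ a Gaussian quantile, is a uniformly valid asymptotic confidence interval. Its length is of the optimal order $n^{-\rho_0}$ when $\alpha\leq1$, and within a factor $(\log n)^{1/2}$ of it otherwise.

\medskip\noindent\textbf{Remark.} Formula (\ref{rho}) can be read as follows. Raising the boundary by $\pm A/g(x)$ adds or removes points at a rate which does not depend on $g$, whereas the change in volume does. The sign may be correlated with the $m$-th moment of the local fluctuations of $g$. This correlation changes the volume, but it can be detected only where $m$ design points fall in the same fluctuation. Increasing $m$ hides it better and makes its effect smaller, and $\rho$ corresponds to the best compromise.

\section{Proofs of the main results}

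Lemma~\ref{pilot} controls the lower envelope $\underline f_n$. Proposition~\ref{onescale} treats the one-scale estimate and leads to Theorem~\ref{clt}. Lemmas~\ref{bias} and~\ref{cost} prepare the bound for the multiscale estimate, which is Proposition~\ref{multi}. The lower bound is Proposition~\ref{lower}; it uses two general lemmas from the Appendix. Changing the sign of $w$ if necessary, we fix a dyadic cube $E_0$ on which $w\geq c$.

\begin{lemma}\label{pilot}
There is an event $\Omega_n$, determined by the first half, with $\mathbb P(\Omega_n^c)\leq Cn^{-2}$, such that:\\
i) on $\Omega_n$, $b_n/2\leq u\leq C\eps\log n$, and in particular $y_0\leq\underline f_n\leq f$;\\
ii) $\sup_x\E(u(x)\mathbf 1_{\Omega_n})\leq Cb_n$;\\
iii) on $\Omega_n$, the restriction of $U$ to each cube of level $j_0$ has $\alpha$-H\"older norm at most $C$.
\end{lemma}

\begin{proof}
Let $I$ have level $j_0$, so that $n\eps|I|\asymp1$. A shifted Taylor polynomial $p$ satisfies $f\leq p\leq f+C\eps$ on $I$. Cut $I$ into $K^d$ equal cubes, and let $\eta_I$ be the smallest number such that each of them carries a point of the first half with $Y\geq f(X)-\eta_I$. For fixed $K$, we have $\mathbb P(\eta_I>y\eps)\leq K^de^{-cy}$ as long as $y\eps\leq y_0$.

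Let $p+h$ be a polynomial of degree less than $\alpha$ above the points, with $\int_Ih\leq0$. Then $h\geq-\eta_I-C\eps$ somewhere in each small cube. By Markov's inequality for polynomials, $h+z\geq0$ on $I$, where $z=\eta_I+C\eps+C_1K^{-1}\sup_I|h|$. The mean of $h+z$ is at most $z$, so equivalence of norms gives $\sup_I|h|\leq C_2z$. Here $C_1,C_2$ do not depend on $K$. Taking $K\geq2C_1C_2$, we see that $f_n^*$ exists when $\eta_I<\infty$ and that
\[
\sup_I|f_n^*-f|\leq C(\eta_I+\eps).
\]
If $\alpha\leq1$, then also $f_n^*\leq p\leq f+C\eps$. With $\Omega_n=\{\max_I\eta_I\leq C\eps\log n\}$ and $C_0$ large, i) and ii) follow. Finally, the derivatives of order $k<\alpha$ of the polynomial $\underline f_n-p$ are $O(2^{-(\alpha-k)j_0}\log n)=o(1)$ on $\Omega_n$, which gives iii).
\end{proof}

\begin{proposition}\label{onescale}
For all $\alpha>0$ and $\gamma\geq0$,
\[
\E\bigl((\widehat a_n-a)^2\mathbf 1_{\Omega_n}\bigr)\leq Cb_n/n+C(n^{-1}\log^4n)^{2(s+t)}.
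\]
\end{proposition}

\begin{proof}
Consider the polynomials on a cube $Q$ of level $\ell$, with the normalized $L^2$ norm, which is equivalent to the supremum norm. The operator $\mathsf G\varphi=\Pi_\ell(g\varphi)$ is symmetric with spectrum in $[1/L,L]$. The operators $\mathsf G_i\varphi=\Pi_\ell(\varphi\widehat g_i)$ are independent with mean $\mathsf G$. Their entries are Poisson integrals based on about $\log^2n$ points, so $\E\|\mathsf G_i-\mathsf G\|^4\leq C\log^{-4}n$. With $\varphi^*=\mathsf G^{-1}1$ and $e_i=\varphi_i-\varphi^*$,
\[
e_i=\Bigl(\mathrm{Id}-\frac{\mathsf G}{2L}\Bigr)e_{i-1}-\frac1{2L}(\mathsf G_i-\mathsf G)(e_{i-1}+\varphi^*).
\]
By independence and Minkowski's inequality, $x_i=(\E\|e_i\|^4)^{1/4}$ satisfies $x_i\leq(1-c)x_{i-1}+C/\log n$. Also $\E e_M=-(\mathrm{Id}-\mathsf G/2L)^M\varphi^*$. Therefore
\begin{equation}\label{weights}
\|\varphi^*\|_0\leq C,\qquad\sup_x\E|\varphi_M(x)-\varphi^*(x)|^4=o(1),\qquad\|\E\varphi_M-\varphi^*\|_0\leq n^{-2}.
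\end{equation}
On $\Omega_n$, write $\widehat a_n-a=A_1+A_2+A_3$ with
\[
A_1=\int\varphi_M\,(d\widehat\mu-gU\,dx),\quad A_2=\int gU(\varphi_M-\E\varphi_M),\quad A_3=\int U(g\,\E\varphi_M-1).
\]
Given $\underline f_n$ and $\varphi_M$, the variable $A_1$ is a centered Poisson integral with variance
\[
\sigma_n^2=\frac2n\int gw^2u\,\varphi_M^2 .
\]
Since $u$ and $\varphi_M$ are independent, $\E(\sigma_n^2\mathbf 1_{\Omega_n})\leq Cb_n/n$. Given $\underline f_n$, the variable $A_2$ is a sum of independent centered terms indexed by the cubes of level $\ell$. Its variance is at most $C(\eps\log n)^22^{-d\ell}=o(\eps/n)$.

Finally, $\varphi^*$ is the projection of $1/g$ on the range of $\Pi_\ell$ in $L^2(g\,dx)$. Hence $g\varphi^*-1$ is orthogonal to this range in $L^2(dx)$ and has $L^2$ norm at most $C2^{-\gamma\ell}$. By (\ref{weights}) and Lemma~\ref{pilot} iii),
\[
|A_3|\leq\Bigl|\int(U-\Pi_\ell U)(g\varphi^*-1)\Bigr|+Cn^{-2}\leq C2^{-(\alpha+\gamma)\ell}+Cn^{-2}.
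\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{clt}]
Under (H.3), $A_2$ and $A_3$ are $o_{\mathbb P}((b_n/n)^{1/2})$. Since $\int_{E_0}g\varphi^*=|E_0|$, we have $\int_{E_0}(\varphi^*)^2\geq c$. By (\ref{weights}) and $u\geq b_n/2$, it follows that $\sigma_n^2\geq cb_n/n$ with probability tending to one. The conditional fourth cumulant of $A_1$ is
\[
\frac8{n^3}\int gw^4u\,\varphi_M^4=O_{\mathbb P}(b_n/n^3)=o_{\mathbb P}(\sigma_n^4),
\]
because $nb_n\to\infty$. This is Lyapunov's condition, so $A_1/\sigma_n$ is asymptotically $N(0,1)$. The same quantity is the conditional variance of $\widehat\sigma_n^2$, whose conditional mean is $\sigma_n^2$. Hence $\widehat\sigma_n/\sigma_n\to1$ in probability. All the bounds are uniform in $(f,g)$.
\end{proof}

We turn to $\widetilde a_n$. Until the end of Proposition~\ref{multi}, assume $\gamma>0$, $\alpha\leq\gamma+1$ and $2^{-R}=n^{-\rho}$. Expectations and variances are conditional on the first half, on $\Omega_n$. A word with a child satisfies $\gamma|\bk|\leq R$, and $R=O(\ell)$. So the words of $\mathcal T$ have bounded length and entries at most $R/\alpha$, whence $|\mathcal T|\leq(\log n)^C$. In particular, the factors of any $T(\bk)$ use distinct groups of points and are independent.

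\begin{lemma}\label{bias}
$|\E\widetilde a_n-a|\leq C|\mathcal T|2^{-R}$.
\end{lemma}

\begin{proof}
We first show that, uniformly on $E$,
\begin{equation}\label{comm}
\Pi_j(gU)=U\,\Pi_jg+O(2^{-\alpha j}),\qquad j\geq\ell.
\end{equation}
On a cube of level $j$, write $g=p+h$, where $p$ is a Taylor polynomial and $|h|\leq C2^{-\gamma j}$. The function $pU$ has bounded $\alpha$-H\"older norm, so $\Pi_j(pU)-U\Pi_jp=\Pi_j(pU)-pU=O(2^{-\alpha j})$. The contribution of $h$ at $x$ is $\Pi_j\bigl(h(U-U(x))\bigr)(x)$. By (\ref{local}) it is $O(2^{-(\gamma+\min(\alpha,1))j})$, and (\ref{comm}) follows since $\alpha\leq\gamma+1$.

Let $G=\Pi_\ell g=g+o(1)$. Each factor $1-\Pi_\ell\widehat g_l(x)/(2L)$ has mean $1-G(x)/(2L)\in[0,1-c]$ and variance $o(1)$. Thus, for bounded $r$ and uniformly in $x$,
\begin{equation}\label{H}
\E H_r(x)=G(x)^{-r}+O(n^{-2}),\qquad\E H_r(x)^2\leq C .
\end{equation}
For a word of length $r$, put $g_\bk=\prod_iD_{k_i}g=O(2^{-\gamma|\bk|})$ and
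\[
\Theta(\bk)=(-1)^r\int G^{-r}Ug_\bk .
\]
If $\bk$ is open and $J=J(\bk)$, then (\ref{comm}) gives
\[
\Pi_J(gU)=U\Bigl(G+\sum_{\ell<j\leq J}D_jg\Bigr)+O(2^{-\alpha J}).
\]
Since $\alpha J+\gamma|\bk|\geq R-\alpha$, we obtain
\[
\E T(\bk)=\Theta(\bk)-\sum_{\ell<j\leq J}\Theta(\bk,j)+O(2^{-R}).
\]
If $\bk$ is closed, then $D_{k^*}(gU)=UD_{k^*}g+O(2^{-\alpha k^*})$ by (\ref{comm}). The failure of (\ref{open}) gives $\E T(\bk)=\Theta(\bk)+O(2^{-R})$. The sum over the tree telescopes to $\Theta(\emptyset)=\int U$.
\end{proof}

For a nonempty open word of length $r$, define its cost
\[
\pi(\bk)=|\bk|-k^*+\min(J(\bk),k^*)-r\ell,
\]
and let $\pi(\emptyset)=0$. It is the sum of the numbers $J(\bk)-\ell,k_1-\ell,\dots,k_r-\ell$ with the largest one omitted.

\begin{lemma}\label{cost}
For each open word of length $r$, there is $0\leq m\leq r$ such that $d\,\pi(\bk)\leq R\lambda_m-md\ell$.
\end{lemma}

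\begin{proof}
We may suppose $r\geq1$. Put $k'=|\bk|-k^*\leq(r-1)k^*$ and $j=\min(J(\bk),k^*)$. By (\ref{open}),
\begin{equation}\label{kprime}
k'\leq\frac{(r-1)R}{\alpha+(r-1)\gamma}.
\end{equation}
If $J(\bk)=\ell$, this is the assertion with $m=r-1$. Otherwise $\alpha j+\gamma(k'+k^*)\leq R$, and we show that $d(k'+j)\leq R\lambda_r$. If $r\gamma\geq(r-1)\alpha$, then
\begin{align*}
(\alpha+r\gamma)(k'+j)&=r(\alpha j+\gamma k')+\alpha k'+\bigl(r\gamma-(r-1)\alpha\bigr)j\\
&\leq r(\alpha j+\gamma k'+\gamma k^*)\leq rR,
\end{align*}
which gives the first entry of $\lambda_r$. If $r\gamma<(r-1)\alpha$, then $r\geq2$ and, by (\ref{kprime}),
\[
\alpha(k'+j)\leq R+(\alpha-\gamma)k'-\gamma k^*\leq R+\Bigl(\alpha-\frac{r\gamma}{r-1}\Bigr)k'\leq\frac{(r\alpha-\gamma)R}{\alpha+(r-1)\gamma},
\]
which gives the second entry.
\end{proof}

\begin{proposition}\label{multi}
On $\Omega_n$, $\E(\widetilde a_n-a)^2\leq n^{-2\rho}(\log n)^C$.
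\end{proposition}

\begin{proof}
Let $x,x'$ lie in a cube $Q$ of level $\ell$. For $j\geq\ell$, put $W_j(x,x')=1+2^{d(j-\ell)}$ if they lie in the same cube of level $j$, and $W_j(x,x')=1$ otherwise. By (\ref{local}) and the second moment of Poisson counts,
\[
\E|\Pi_j\widehat g_i(x)\,\Pi_j\widehat g_i(x')|\leq CW_j(x,x'),\qquad
\E|\Pi_j\widehat\mu(x)\,\Pi_j\widehat\mu(x')|\leq C\eps\log n\ W_j(x,x').
\]
In a product of such kernels, bound each $W_j$ by $2\cdot2^{d(j-\ell)}$, except one of highest level, whose mean over $Q^2$ is $2$. Expand each $D_k$ as $\Pi_k-\Pi_{k-1}$ and use (\ref{H}). For an open word, the part of $T(\bk)$ coming from $Q$ then has second moment at most
\[
C\eps\log n\ |Q|^2\,2^{d\pi(\bk)}.
\]
The same bound holds for a closed child $(\bk,j)$ of $\bk$, since its factors have the levels $k_1,\dots,k_r$ and $j\leq J(\bk)$. Distinct cubes $Q$ contribute independently. By Lemma~\ref{cost}, the variance of each term of $\widetilde a_n$ is therefore at most
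\[
(\log n)^C\,n^{-2\rho_0+\rho\lambda_m-m}
\]
for some bounded $m$. The exponent is at most $-2\rho$, because $\rho\leq\rho_m$. We conclude with Lemma~\ref{bias} and $|\mathcal T|\leq(\log n)^C$.
\end{proof}

After truncation, $\Omega_n^c$ contributes $O(n^{-2})$ to the squared risk. Propositions~\ref{onescale} and~\ref{multi} thus prove Theorem~\ref{main} ii).

\medskip
We now construct the priors for the lower bound; $\alpha$ and $\gamma$ are again arbitrary. Suppose $\rho<\rho_0$. If $\gamma>0$, let $m\geq1$ minimize $\rho_m$. If $\gamma=0$, let $m\geq1$ be any fixed integer. In both cases $\rho_m<\rho_0$, and constants may depend on $m$. Put $\Delta=n^{-\rho_m}$. If $\lambda_m=m/(s+mt)$, let $v_1=v_2=\Delta^{1/(s+mt)}$. Otherwise let $v_2=\Delta^{1/(s+(m-1)t)}$ and $v_1=v_2^{1-t/s}$. Then
\begin{equation}\label{scales}
v_1^sv_2^t\leq v_2^s,\qquad v_1^sv_2^{mt}=\Delta,\qquad n^{2\rho_0+m}\Delta^2v_1v_2^{m-1}=1,\qquad v_2\leq v_1\leq1/n .
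\end{equation}
Only the last inequality needs a proof. In the first case, $(nv_1)^m=n^{2(\rho_m-\rho_0)}\leq1$. In the second, $\rho_m\leq\rho_{m-1}$ gives
\[
(nv_1)^{-1}=n^{2\rho_0+m-1}\Delta^2v_2^{m-1}\geq n^{2\rho_0+m-1}\Delta^{2+\lambda_{m-1}}\geq1 .
\]

Let $0\leq\psi\leq1$ be a $C^\infty$ function with support in $(0,1)^d$, equal to one on $[1/4,3/4]^d$. Write $\psi_Q$ for its rescaling to a cube $Q$. We take $f=g=1$ outside $E_0$, and use independent priors on the cubes $I\subset E_0$ of level $j_0$, whose number is of order $n\eps$.

Fix $I$, and let $I^\circ$ be the concentric cube of half its side. Tile $I^\circ$ by dyadic \emph{blocks} $B$ of volume of order $v_1$, and each block by dyadic \emph{cells} $Q$ of volume of order $v_2$. Give the blocks independent uniform signs $\zeta_B$. Given the signs, draw $Z_Q$, $Q\subset B$, independently from the binomial $(m,1/2)$ distribution conditioned on $(-1)^{Z_Q}=\zeta_B$. For a small constant $\kappa>0$, set
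\[
g=1+\kappa v_2^t\sum_QZ_Q\psi_Q,\qquad
e_{Q,z}=\psi_B\Bigl(\frac1{1+\kappa v_2^tz\psi_Q}-1\Bigr)\quad(Q\subset B,\ 0\leq z\leq m),
\]
so that
\begin{equation}\label{span}
\psi_B/g=\psi_B+\sum_{Q\subset B}e_{Q,Z_Q}.
\end{equation}
Let $q=\lceil2\log n\rceil$, and let $\varpi$ be the density of the mean of $q+2$ independent uniform variables on $[-1,1]$. It is $C^q$, and $\int|\varpi^{(j)}|\leq(q+2)^j$ for $j\leq q$. Independently, draw $\xi$ with density $(1-|\xi|)_+$, and $\xi_B$, $\xi_{Q,z}$ with density $\varpi$. With $A=\kappa v_1^s$ and $|\vartheta|\leq1$, define on $I$
\[
f_0=1+\kappa\eps\xi\psi_I+A\sum_B\xi_B\psi_B+A\sum_{Q,z}\xi_{Q,z}e_{Q,z},\qquad
f_\vartheta=f_0+\vartheta A\sum_B\zeta_B\frac{\psi_B}g .
\]
Note that $f_0$ is independent of $(\zeta,Z)$. By the first relation in (\ref{scales}), the derivatives of order $k$ of $Ae_{Q,z}$ are $O(\kappa v_2^{(\alpha-k)/d})$. At each scale, the bumps attached to distinct cubes have disjoint supports. So for small $\kappa$ the functions obtained on $E$ always belong to $\Sigma(\alpha)$ and $\Sigma(\gamma)$, and $|f_\vartheta-1|\leq\eps$.

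Let $P_\vartheta$ be the marginal law of the process $N$ over $I$ under $(f_\vartheta,g)$. Let $\overline P$ be defined as $P_0$, but with $\xi$ uniform on $[-1,1]$; thus $P_0\leq2\overline P$. We write $\|\cdot\|$ for the total variation norm and $\mathsf h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

\begin{lemma}\label{priors}
i) For $\vartheta=0$, the variable $\beta_B=\E(\zeta_B\mid N,f_0)$ satisfies
\[
\E\beta_B^2\leq C(v_1/v_2)(nv_2^{1+2t})^m .
\]
ii) There are finite signed measures $\Lambda_j$ such that $\|P_\vartheta-\sum_{j<q}\vartheta^j\Lambda_j\|\leq(Cq|\vartheta|)^q$ for $|\vartheta|\leq1$.\\
iii) $\Lambda_1\ll\overline P$ and $\int(d\Lambda_1/d\overline P)^2\,d\overline P\leq C/(n\eps)$.
\end{lemma}

\begin{proof}
i) Condition on $f_0$. If $p_\pm$ are the densities of the process over $B$ given $\zeta_B=\pm1$, then
\[
\E\beta_B^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\leq\mathsf h^2(p_+,p_-).
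\]
Given $\zeta_B$ the cells are independent, so this is at most the sum of the corresponding quantities $\mathsf h_Q^2$ over the $O(v_1/v_2)$ cells of $B$. Let $p^{(z)}$ be the density over $Q$ given $Z_Q=z$. The Poisson likelihood gives $\int p^{(z)}p^{(z')}/p^{(0)}=e^{\tau zz'}$, where $\tau=n\kappa^2v_2^{2t}\int\psi_Q^2f_0\leq Cnv_2^{1+2t}$. One of the two mixtures dominates $2^{1-m}p^{(0)}$, so
\[
\mathsf h_Q^2\leq C\sum_{z,z'}(-1)^{z+z'}\binom mz\binom m{z'}e^{\tau zz'}
=C\sum_{j\geq0}\frac{\tau^j}{j!}\Bigl(\sum_z(-1)^z\binom mzz^j\Bigr)^2 .
\]
The terms with $j<m$ vanish. Hence $\mathsf h_Q^2\leq C\tau^m$ if $\tau\leq1$, and this is trivial if $\tau>1$.

ii) Condition on $(\zeta,Z,\xi)$. By (\ref{span}),
\[
f_\vartheta=1+\kappa\eps\xi\psi_I+\sum_i(\xi_i+\vartheta\iota_i)\chi_i,
\]
where the $\chi_i$ are the functions $A\psi_B$ and $Ae_{Q,z}$, and $\iota_i\in\{0,\pm1\}$. With respect to the process with the same $g$ and the constant boundary $1+\eps$, the likelihood is
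\[
\exp\Bigl(n\int_Ig(1+\eps-f_\vartheta)\Bigr)\,\mathbf 1\{Y\leq f_\vartheta(X)\text{ for all }(X,Y)\in N\}.
\]
The exponent is bounded and affine in the variables $\xi_i+\vartheta\iota_i$. The absolute values of its coefficients sum to at most $CnA|I|\leq C$.

Let $K$ be the number of points above the height $1-\eps$. The indicator involves at most $2K$ indices with $\iota_i\neq0$. When integrating out the $\xi_i$, change variables for these indices, so that their shifts appear in the densities $\varpi(\xi_i-\vartheta\iota_i)$. The remaining shifts only produce a factor $e^{b\vartheta}$ with $|b|\leq C$. By Leibniz' formula, the integrated likelihood is $C^q$ in $\vartheta$, and for $j\leq q$ its $j$-th derivative is at most $C(C+2K(q+2))^j$. Under the reference process, $K$ is Poisson with bounded mean, so $\E(1+K)^q\leq q!\,\E e^{1+K}\leq Cq!$. Taylor's formula gives the bound conditionally, and we average over $(\zeta,Z,\xi)$.

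iii) Expectations are taken at $\vartheta=0$. Put $N^x=N+\delta_{(x,f_0(x))}$, and let $F$ be bounded and continuous. Apply Lemma~\ref{russo} in the direction $h=A\sum\zeta_B\psi_B/g$. The factor $g$ cancels:
\[
\Lambda_1(F)=nA\sum_B\int\psi_B(x)\,\E\bigl[\zeta_B\,(F(N^x)-F(N))\bigr]dx .
\]
Since $F(N^x)-F(N)$ is a function of $(N,f_0)$, we may replace $\zeta_B$ by $\beta_B$.

Next apply Lemma~\ref{russo} to $F^2$ in the direction $\kappa\eps\psi_I$, and integrate by parts in $\xi$. The density of $\xi$ vanishes at $\pm1$ and has derivative bounded by one, so
\[
n\kappa\eps\,\E\int g\psi_I\,\bigl(F^2(N^x)-F^2(N)\bigr)dx\leq2\overline P(F^2).
\]
As $n\eps|I|\asymp1$ and $P_0\leq2\overline P$, this yields $\int_{I^\circ}\E F^2(N^x)\,dx\leq C|I|\,\overline P(F^2)$. By the Cauchy--Schwarz inequality, i) and (\ref{scales}),
\begin{align*}
\Lambda_1(F)^2&\leq C(nA|I|)^2\max_B\E\beta_B^2\ \overline P(F^2)\\
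&\leq C\eps^{-2}\Delta^2n^mv_1v_2^{m-1}\,\overline P(F^2)\leq\frac C{n\eps}\,\overline P(F^2).
\end{align*}
Bounded continuous functions are dense in $L^2(\overline P+|\Lambda_1|)$, and iii) follows.
\end{proof}

\begin{proposition}\label{lower}
We always have $\mathcal R_n\geq cn^{-\rho_0}$. If $\rho<\rho_0$ and $m$ is chosen as above, then $\mathcal R_n\geq cn^{-\rho_m}(\log n)^{-2}$.
\end{proposition}

\begin{proof}
The first bound is classical (see \textsc{Reiss} \& \textsc{Selk}~(2017), Theorem~2.6, for $d=1$). Take $g=1$ and $f=1+\kappa\eps\sum_{I\subset E_0}\xi_I\psi_I$, with independent fair variables $\xi_I\in\{0,1\}$. They remain independent given the data. With probability at least $1/2$, no point over $I$ lies above the height one, and the posterior variance of $\xi_I$ is then at least $c$. The squared Bayes risk is therefore at least $c\,n\eps\cdot n^{-2}\asymp n^{-2\rho_0}$.

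For the second bound, take $\vartheta_0=c/q$, so that the remainder in Lemma~\ref{priors} ii) is at most $e^{-q}\leq n^{-2}$ for $|\vartheta|\leq\vartheta_0$. Let $\omega_\pm$ and $\eta=\vartheta_0/q\asymp(\log n)^{-2}$ be given by Lemma~\ref{linear}. Under the hypothesis $\pm$, independently on each $I$, use with probability $1/2$ the prior defining $\overline P$, and with probability $1/2$ the prior defining $P_\vartheta$, with $\vartheta$ drawn from $\omega_\pm$. By Lemmas~\ref{priors} and~\ref{linear}, the two laws of the whole process satisfy
\[
\mathsf h^2\leq Cn\eps\bigl(\eta^2/(n\eps)+n^{-2}\bigr)\to0 .
\]
For $x\in Q\subset B$ and $y=\kappa v_2^t\psi_Q(x)$,
\[
\E\frac{\zeta_B}{g(x)}=2^{-m}\sum_{z=0}^m\binom mz\frac{(-1)^z}{1+zy}=\frac{2^{-m}m!\,y^m}{\prod_{z=1}^m(1+zy)}\geq cy^m .
\]
Since $w\geq c$ on $E_0$, the two prior means of $a$ differ by at least $c\eta Av_2^{mt}\asymp\eta\Delta$. Under either prior, $a$ is a constant plus $O(n\eps)$ independent terms of size $O(1/n)$. Its standard deviation is thus $O(n^{-\rho_0})=o(\eta\Delta)$.

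An estimate of $a$ yields a test between the two hypotheses by comparison with the midpoint of the two means. Since $\mathsf h^2\to0$, this test errs with average probability $1/2-o(1)$. Hence under one of the priors the estimation error exceeds $c\eta\Delta$ with probability at least $1/2-o(1)$.
\end{proof}

This proves Theorem~\ref{main} i); when $\gamma=0$, we use $\rho_m\to\rho$ as $m\to\infty$.

\section{Applications}

\subsection{Designs without smoothness}

Suppose only that $1/L\leq g\leq L$. Theorems~\ref{main} and~\ref{clt} give the following statement, valid for all $\alpha$ and $d$.

\begin{corollary}
Under (H.1), if $\gamma=0$ then
\[
\mathcal R_n=\begin{cases}n^{-\alpha/d+o(1)}&\text{if }\alpha\leq d/\sqrt2,\\ n^{-(\alpha+d/2)/(\alpha+d)+o(1)}&\text{if }\alpha\geq d/\sqrt2,\end{cases}
\]
and the confidence intervals of Theorem~\ref{clt} are valid when $\alpha>d/\sqrt2$.
\end{corollary}

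For instance, consider a Lipschitz boundary in the plane. Its area, and each of the trigonometric coefficients on which projection estimates are based, has a confidence interval of the optimal length $n^{-3/4}$ without any regularity of the design. For a Lipschitz boundary with two inputs, the exponent drops from $2/3$ to $1/2$. For $C^2$ boundaries, the exponent is preserved exactly when $d\leq2$.

\subsection{The successive regimes}

Fix $s<1/\sqrt2$. At $t=0$, the sequence $(\rho_m)$ is strictly decreasing. Each $\rho_m$ is continuous in $t$, so the minimizing index, which is finite for $t>0$, tends to infinity as $t\to0$. For $\alpha\leq1$, the minimax exponent therefore has infinitely many regimes.

They are easy to locate. If $0<t\leq s/2$, the increments of $(\lambda_m)$ are
\[
\frac1{s+t},\qquad\frac{1-t/s}{s+t},\qquad\lambda_{m+1}-\lambda_m=\frac{s-t+t^2/s}{(s+(m-1)t)(s+mt)}\quad(m\geq2),
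\]
and they decrease. Since $\rho_{m+1}$ lies between $\rho_m$ and $(\lambda_{m+1}-\lambda_m)^{-1}$, the sequence $(\rho_m)$ keeps increasing once it has started to increase. It is thus enough to compare consecutive terms. For $d=1$ and $\alpha=1/2$ one finds
\[
\rho=\begin{cases}
2/3&\text{if }\gamma\geq1/6,\\[1mm]
\dfrac{7(1+2\gamma)}{12(1+\gamma)}&\text{if }1/20\leq\gamma\leq1/6,\\[3mm]
\dfrac59(1+2\gamma)&\text{if }(14-\sqrt{186})/20\leq\gamma\leq1/20,
\end{cases}
\]
and so on, with $\rho\to1/2$ as $\gamma\to0$.

Some questions remain open. The powers of $\log n$ have not been optimized, and the estimates use $\alpha$, $\gamma$ and $L$. When $d\geq2$, $0<\gamma<\alpha-1$ and $s+t<\rho_0$, Theorem~\ref{main} shows that a power of $n$ is lost, but it does not determine this power, because (\ref{comm}) is no longer available.

\section{Appendix}

The first lemma is a form of the perturbation formula for Poisson processes, see \textsc{Last} \& \textsc{Penrose}~(2018), Chapter~19. A function of a finite configuration is called continuous if it is continuous for each fixed number of points.

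\begin{lemma}\label{russo}
Let $f>0$ and $h$ be continuous and $g\geq0$ be bounded on a closed cube. Let $N_\vartheta$ be a Poisson process with intensity $ng(x)$ under the graph of $f+\vartheta h$. If $F$ is bounded and continuous, then $\vartheta\mapsto\E F(N_\vartheta)$ is Lipschitz with constant $2n\sup|F|\int g|h|$, and
\[
\frac d{d\vartheta}\E F(N_\vartheta)\Big|_{\vartheta=0}=n\int g(x)h(x)\,\E\bigl[F(N_0+\delta_{(x,f(x))})-F(N_0)\bigr]dx .
\]
\end{lemma}

\begin{proof}
Each of $N_0$ and $N_\vartheta$ is obtained from the process under $\min(f,f+\vartheta h)$ by adding an independent Poisson process in a strip. The masses of the two strips sum to $n|\vartheta|\int g|h|$. This coupling, used for any two parameter values, gives the Lipschitz bound. Two or more points are added with probability $O(\vartheta^2)$, and the law of the common part is within $O(|\vartheta|)$ of that of $N_0$. Keeping the terms with one added point and using the continuity of $F$ gives the derivative.
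\end{proof}

The second lemma turns a bound on a derivative at a single point into a bound between two mixtures. It rests on the duality between moment matching and polynomial inequalities, used for lower bounds by \textsc{Lepski} \textit{et al}~(1999).

\begin{lemma}\label{linear}
Let $q\geq2$, and let $P_\vartheta$, $|\vartheta|\leq\vartheta_0$, be a measurable family of probability measures with $\|P_\vartheta-\sum_{j<q}\vartheta^j\Lambda_j\|\leq\delta$. Let $\overline P$ be a probability measure with $\Lambda_1\ll\overline P$, and put $\eta=\vartheta_0/q$. There are probability measures $\omega_\pm$ on $[-\vartheta_0,\vartheta_0]$ with $\int\vartheta\,d(\omega_+-\omega_-)=\eta$ such that the mixtures $P_\pm=\frac12\overline P+\frac12\int P_\vartheta\,d\omega_\pm$ satisfy
\[
\mathsf h^2(P_+,P_-)\leq\eta^2\int(d\Lambda_1/d\overline P)^2\,d\overline P+\delta .
\]
\end{lemma}

\begin{proof}
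By Bernstein's inequality, $\eta|p'(0)|\leq\sup_{[-\vartheta_0,\vartheta_0]}|p|$ for every polynomial $p$ of degree less than $q$. The Hahn--Banach and Riesz theorems give a signed measure $\omega$ with $\|\omega\|\leq1$ and $\int p\,d\omega=\eta p'(0)$ for all such $p$. Its total mass is zero, so it is a difference $\omega_+-\omega_-$ of two probability measures.

In terms of densities, $p_+-p_-=(\eta\Lambda_1+r)/2$ with $\int|r|\leq\delta$, and $p_++p_-\geq\overline p$. Where $|r|\leq\eta|\Lambda_1|$,
\[
(\sqrt{p_+}-\sqrt{p_-})^2\leq\frac{(p_+-p_-)^2}{p_++p_-}\leq\frac{\eta^2\Lambda_1^2}{\overline p}.
\]
Elsewhere, $(\sqrt{p_+}-\sqrt{p_-})^2\leq|p_+-p_-|\leq|r|$. Integrating gives the result.
\end{proof}

\section*{References}

\begin{description}
\item Arias-Castro, E., Pateiro-L\'opez, B. and Rodr\'iguez-Casal, A. (2019) Minimax estimation of the volume of a set under the rolling ball condition. \emph{Journal of the American Statistical Association}, \textbf{114}, 1162--1173.

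\item Aronow, P.M. and Lopatto, P. (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

\item Baldin, N. and Rei\ss, M. (2016) Unbiased estimation of the volume of a convex body. \emph{Stochastic Processes and their Applications}, \textbf{126}, 3716--3732.

\item Deprins, D., Simar, L. and Tulkens, H. (1984) Measuring labor efficiency in post offices. In \emph{The Performance of Public Enterprises}, North-Holland, Amsterdam.

\item Gayraud, G. (1997) Estimation of functionals of density support. \emph{Mathematical Methods of Statistics}, \textbf{6}, 26--46.

\item Geffroy, J. (1964) Sur un probl\`eme d'estimation g\'eom\'etrique. \emph{Publications de l'Institut de Statistique de l'Universit\'e de Paris}, \textbf{XIII}, 191--200.

\item Girard, S. and Jacob, P. (2003) Projection estimates of point processes boundaries. \emph{Journal of Statistical Planning and Inference}, \textbf{116}, 1--15.

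\item Girard, S. and Menneteau, L. (2005) Central limit theorems for smoothed extreme value estimates of Poisson point processes boundaries. \emph{Journal of Statistical Planning and Inference}, \textbf{135}, 433--460. Posted on arXiv in March 2011.

\item Jacob, P. and Suquet, C. (1995) Estimating the edge of a Poisson process by orthogonal series. \emph{Journal of Statistical Planning and Inference}, \textbf{46}, 215--234.

\item Kerkyacharian, G. and Picard, D. (1996) Estimating nonquadratic functionals of a density using Haar wavelets. \emph{The Annals of Statistics}, \textbf{24}, 485--507.

\item Korostelev, A.P. and Tsybakov, A.B. (1993) \emph{Minimax Theory of Image Reconstruction}. Lecture Notes in Statistics, \textbf{82}, Springer, New York.

\item Last, G. and Molchanov, I. (2022) Poisson hulls. arXiv:2212.02150.

\item Last, G. and Penrose, M. (2018) \emph{Lectures on the Poisson Process}. Cambridge University Press.

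\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, \textbf{113}, 221--253.

\item Rei\ss, M. and Selk, L. (2017) Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli}, \textbf{23}, 1022--1055.

\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, \textbf{2}, 335--421.

\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, \textbf{3}, 1305--1321.
\end{description}

\end{document}
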